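# Batch normalization and Gauss-Newton conditioning: lower bounds at every depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The condition number of the Gauss-Newton (GN) matrix measures how unevenly a network responds to gradient steps. For deep linear networks, the known upper bounds are proportional to the condition number $\kappa(\Sigma)$ of the input covariance, and experiments suggest that batch normalization (BN) reduces this factor. We prove limits on this reduction at Gaussian initialization. With one hidden layer of any width, the GN condition number is at least of order $\lambda_5(\Sigma)/\lambda_{\min}(\Sigma)$, and the index five is optimal. Our main result covers arbitrary depth. If the width $m$ is below the squared effective rank of the data, up to logarithms, then the condition number is at least $\kappa(\Sigma)/\mathrm{poly}(m)$, however many BN layers are stacked. The width condition is sharp up to a squared logarithm.

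## 1 Introduction

Ill-conditioned inputs produce ill-conditioned loss landscapes. Zhao, Singh and Lucchi (2024) quantified this for linear networks, bounding the GN condition number by $\kappa(\Sigma)$ times a function of the weights. They also observed that a BN layer improves the conditioning of a one-hidden layer linear network on unwhitened data, and left analytic bounds for normalization layers open.

One might hope that enough BN layers remove the factor $\kappa(\Sigma)$ altogether. At infinite width, the representations of a random linear BN network become perfectly white as the depth grows (Yang et al., 2019). We ask how much of this improvement reaches the GN matrix of a finite network.

**Contributions.** For one hidden layer, we prove an explicit lower bound valid for every width and every covariance (Theorem 1). It shows that, up to a constant factor, BN can compensate for at most four large eigenvalues. We compute what it gains on one, two, three and four of them (Proposition 2).

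We then prove a lower bound that does not depend on the depth (Theorem 3). For $\Sigma=\mathrm{diag}(1,\dots,1,\varepsilon)$ in dimension $d$, and any width $d\le m\le cd^2/\log^2d$, it gives a condition number of at least $m^{-C}/\varepsilon$ at every depth. At width $Cd^2$, some depth and initialization scale give a bound independent of $\varepsilon$ (Proposition 4).

## 2 Setup and background

**Setting.** The inputs $x_1,\dots,x_n\in\mathbb R^d$, with $d\ge3$, are centered. This costs nothing, because BN subtracts the mean. Their covariance $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$ and effective rank $r(\Sigma)=\operatorname{tr}\Sigma/\lambda_1$. The network has $k$ outputs and hidden width $m\ge d$:
$$F_\theta(x)=W^L\,\mathrm{BN}\big(W^{L-1}\cdots\mathrm{BN}(W^1x)\big).$$
BN standardizes each neuron over the full dataset, with no stabilizing constant and no trainable scale or shift. Derivatives pass through the batch statistics, as they do in training.

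We initialize $W^\ell=\tau_\ell Z_\ell$, where $\tau_\ell>0$ and the $Z_\ell$ are independent standard Gaussian matrices. By rotation and scale invariance, we take $\Sigma$ diagonal with trace one. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Hidden representations.** Let $U_0\in\mathbb R^{m\times d}$ be $\Sigma^{1/2}$ padded with zero rows. Pad $Z_1$ to size $m\times m$ with independent Gaussian columns, which do not affect the network. Writing $g_i$ for the rows of $Z_t$, define
$$U_t=A_tU_{t-1},\qquad A_t=\frac{D_tZ_t}{\sqrt m},\qquad D_t=\mathrm{diag}(S_i^{-1/2}),\qquad S_i=|U_{t-1}^\top g_i|^2. \tag{1}$$
Hidden layer $t$ outputs $\sqrt m\,U_t\Sigma^{-1/2}x$. The matrix $B_t=U_t^\top U_t$ has trace one and is almost surely positive definite.

**Gauss-Newton matrix.** We have $F_\theta(x_i)=M\Sigma^{-1/2}x_i$ with $M=\sqrt m\,W^LU_{L-1}$. Hence $G_O=\frac1n\sum_i\nabla_\theta F_\theta(x_i)\nabla_\theta F_\theta(x_i)^\top$ has the same non-zero eigenvalues as the $kd\times kd$ Gram matrix $\widehat G_O$ of the gradients of the entries of $M$. Splitting by layers,
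$$\widehat G_O=m\,I_k\otimes B_{L-1}+\sum_{\ell<L}\frac{\tau_L^2}{\tau_\ell^2}\,G^{(\ell)}, \tag{2}$$
where each $G^{(\ell)}\succeq0$ depends only on $\Sigma$ and $Z_1,\dots,Z_L$. Thus $\widehat G_O\succ0$, and $\kappa(\widehat G_O)$ is the pseudo-condition number used by Zhao et al. Also $\lambda_{\max}(\widehat G_O)\ge m/d\ge1$.

## 3 Related work

**BN and curvature.** Santurkar et al. (2018) relate BN (Ioffe and Szegedy, 2015) to smoothness of the loss, and Karakida et al. (2019) study its effect on the largest Fisher eigenvalue. Huang et al. (2020) and Lange et al. (2022) examine layer-wise conditioning. Closest to our one-hidden layer result, Cai et al. (2019) show that BN does not increase the effective condition number of least squares at a minimizer.

**Deep random networks with BN.** Yang et al. (2019) establish gradient explosion in mean field theory, and we borrow their use of Laplace transforms. Soleymani et al. (2026) study the explosion of Lipschitz constants, while Meterez et al. (2024) avoid exploding gradients with orthogonal weights.

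The scale $\sqrt m$ in our main theorem goes back to Daneshmand et al. (2020), who show under technical assumptions that BN preserves rank $\Omega(\sqrt m)$. Our Lemma 6 contains a version of this fact. Daneshmand et al. (2021) prove approximate orthogonalization, assuming a lower bound on the least singular value that they associate with quadratic width. Proposition 4 is in the same spirit.

These rank results concern only the first term of (2). Collapse of that term does not imply a small GN eigenvalue, because the earlier layers also contribute and their gradients may explode. To our knowledge, no depth-independent lower bound in terms of $\kappa(\Sigma)$ was known.

**Tools.** We use an eigenvalue comparison of Dürre et al. (2016), and an approximate form of the projective martingale of Furstenberg (1963).

## 4 Theoretical characterisation

### 4.1 Warm-up: one hidden layer

**Theorem 1.** *Let $L=2$. For all $m\ge d$, all $k,\tau_1,\tau_2$ and every integer $5\le q<d$,*
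$$\mathbb E\,\frac1{\kappa(\widehat G_O)}\le\frac{\lambda_d}{q-4}\sum_{j\le q}\frac1{\lambda_j}\le\frac q{q-4}\,\frac{\lambda_d}{\lambda_q}.$$
*In particular, if $d\ge6$, then $\kappa(\widehat G_O)\ge\delta\lambda_5/(5\lambda_d)$ with probability at least $1-\delta$.*

*Proof sketch.* A weak input direction is amplified by neurons whose pre-activation variance $S$ is unusually small. Differentiating through the variance makes this amplification as large as $S^{-2}$. A $\chi^2_q$ variable has a finite inverse second moment exactly when $q\ge5$. A correlation inequality, applied one neuron at a time, turns this into a bound at every width. Appendix A gives the full proof.

**Proposition 2.** *Let $L=2$ and $\tau_1=\tau_2$. Let $\Sigma$ be proportional to a matrix with $q$ eigenvalues $1$ and $d-q\ge1$ eigenvalues $\varepsilon$. As $m\to\infty$, $\kappa(\widehat G_O)$ converges almost surely to a number $\kappa_\infty$. For fixed $d$ and $\varepsilon\to0$, its order is:*

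| $q$ | $1$ | $2$ | $3$ | $4$ | $\ge5$ |
|---|---|---|---|---|---|
| $\kappa_\infty$ | $1$ | $\log(1/\varepsilon)$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1}/\log(1/\varepsilon)$ | $\varepsilon^{-1}$ |

*For $q\ge5$, moreover, $(\varepsilon\kappa_\infty)^{-1}\to\frac q{q-4}\cdot\frac{2q-7}{2q-3}$.*

So $\lambda_5$ cannot be replaced by $\lambda_4$ in Theorem 1, and its constant is optimal within a factor $7/3$.

### 4.2 Networks of arbitrary depth

**Theorem 3.** *There is an absolute constant $C_*$ with the following property. Suppose that*
$$r(\Sigma)\ge C_*\sqrt m\,\log m\qquad\text{and}\qquad \tau_L\le\tau_\ell\ \text{ for all }\ell.$$
*Then for every $L\ge2$ and every $k$, with probability at least $1-C_*\log m/\sqrt m$,*
$$\kappa(\widehat G_O)\ge m^{-C_*}\,\kappa(\Sigma).$$

Kaiming initialization satisfies the condition on the scales. Neither the bound nor the probability depends on $L$.

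*Proof sketch.* The natural test direction is the weakest eigenvector $e_d$, but its gradient may explode with depth. We correct it by a vector $v$ so that $U_t(e_d-v)$ decays faster than gradients can grow.

A volume argument bounds the average growth rate of gradients by $O(\log m/\sqrt m)$ per layer. Regressing $e_d$ on $q$ strong directions yields decay at a rate of order $q/m$. This wins once $q\gg\sqrt m\log m$.

The main difficulty is to keep the regression coefficients bounded over arbitrarily many layers, since the matrices $D_t$ depend on the data. After about $\sqrt m$ layers, however, the representation is very close to a low-dimensional subspace. BN is then almost blind to the quotient by that subspace, where each layer acts in a nearly rotation-invariant way. This gives a martingale that controls the coefficients for all time. Appendix B gives the full proof.

**Remark (Frozen statistics).** Theorem 3 also holds if the batch statistics are treated as constants when differentiating. One drops the term $\dot D$ in the last step of the proof.

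### 4.3 Sharpness of the width condition

**Proposition 4.** *Let $m\ge Cd^2$ and $L\ge2+Cd\log\kappa(\Sigma)$, with $C$ sufficiently large. Then $\mathbb E\,\kappa(B_{L-1})=O(d^2)$. Consequently, for fixed $\tau_1,\dots,\tau_{L-1}$ and all sufficiently small $\tau_L$, we have $\kappa(\widehat G_O)=O(d^2)$ with probability at least $0.9$. The implied constants are absolute.*

The proof is in Appendix C. For $\Sigma\propto\mathrm{diag}(1,\dots,1,\varepsilon)$, Theorem 3 applies up to width $cd^2/\log^2d$. Proposition 4 shows that its conclusion fails at width $Cd^2$ when $\varepsilon$ is small.

## 5 Discussion and conclusion

**Summary.** We found two limits on replacing data whitening by BN. **a)** With one hidden layer, no width removes the ratio $\lambda_5/\lambda_d$. This is compatible with the experiment of Zhao et al., since centering and damping a few leading eigenvalues can already give a large gain. **b)** Below nearly quadratic width, no depth removes the factor $\kappa(\Sigma)$.

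**Limitations and future work.** The exponent $C_*$ is large and unoptimized, so Theorem 3 describes the dependence on $\kappa(\Sigma)$ rather than giving a numerical prediction. Proposition 4 uses a small output layer, and we do not prove its analogue under Kaiming scaling. All results concern linear activations and Gaussian weights at initialization.

## A Proofs for one hidden layer

**Proof of Theorem 1.** Let $(w_i)$ be the first row of $W^2$, so that $M_{1j}=\sqrt{\lambda_j}\sum_iw_ig_{ij}/\sqrt{S_i}$. Put
$$\mu_i=\frac{\sum_j\lambda_j^2g_{ij}^2}{S_i},\qquad \nu_i=\frac{w_i^2}{\tau_1^2S_i},\qquad \omega_i=\frac{1+\nu_i\mu_i}{S_i},\qquad R_i=\sum_{j\le q}g_{ij}^2.$$
The diagonal entries $G_j=|\nabla_\theta M_{1j}|^2$ of $\widehat G_O$ satisfy
$$\frac{G_j}{\lambda_j}=\sum_i\Big[\nu_i\Big(1-\frac{2\lambda_jg_{ij}^2}{S_i}\Big)+\omega_ig_{ij}^2\Big]. \tag{3}$$
Summing over $j\le q$ gives
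$$\Delta:=\sum_i\big[(q-2)\nu_i+\omega_iR_i\big]\le\lambda_{\max}(\widehat G_O)\sum_{j\le q}\lambda_j^{-1}.$$
Also $\lambda_{\min}(\widehat G_O)\le G_d\le\lambda_d\sum_i(\nu_i+\omega_ig_{id}^2)$. It therefore suffices to show
$$\mathbb E\,\frac{\sum_i(\nu_i+\omega_ig_{id}^2)}{\Delta}\le\frac1{q-4}. \tag{4}$$

Fix $i$. Condition on the direction of $(g_{i1},\dots,g_{iq})$ and on all other weights except $g_{id}$. What remains are the independent variables $R=R_i\sim\chi^2_q$ and $y=g_{id}^2$.

The number $\mu_i$ is an average of the eigenvalues with weights $\lambda_jg_{ij}^2$. So it is nondecreasing in $R$ and nonincreasing in $y$. The same holds for $R/S_i$, and hence for $R^2\omega_i$ and $R^2\omega_i/\nu_i$. It also holds for $\psi=R^2\omega_i/\Delta$, because
$$\frac1\psi=\frac{(q-2)\nu_i}{R^2\omega_i}+\frac1R+\frac{\Delta_{-i}}{R^2\omega_i},$$
where $\Delta_{-i}$ is the fixed contribution of the other neurons.

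Chebyshev's association inequality now gives
$$\mathbb E\frac{y\psi}{R^2}\le\mathbb E\frac{\psi}{R^2}\le\frac1{q-4}\,\mathbb E\frac\psi R.$$
The first step uses $\mathbb Ey=1$. The second applies the inequality to the law of $R$ reweighted by $1/R$. That law is $\chi^2_{q-2}$, under which $1/R$ has mean $1/(q-4)$.

We have shown that $\mathbb E[\omega_ig_{id}^2/\Delta]\le\mathbb E[\omega_iR_i/\Delta]/(q-4)$. Since also $\nu_i\le(q-2)\nu_i/(q-4)$, summing over $i$ proves (4). The last claim of the theorem is Markov's inequality. ∎

**Proof of Proposition 2.** Scale $\Sigma$ so that $\lambda_1=1$. The matrix $\widehat G_O$ is a sum of i.i.d. contributions of the neurons. These are integrable because $\mathbb ES^{-1}<\infty$ for $d\ge3$. By the law of large numbers and sign symmetry, $\widehat G_O/m\to I_k\otimes K$ with $K$ diagonal.

Insert $S^{-p}=\frac1{2^p\Gamma(p)}\int_0^\infty u^{p-1}e^{-uS/2}du$ into (3). With $f(u)=\prod_j(1+u\lambda_j)^{-1/2}$ and $x_j=u\lambda_j/(1+u\lambda_j)$, Gaussian integration gives
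$$K_{jj}=\frac12\int_0^\infty f(u)\Big[\lambda_j(1-x_j)+\lambda_j\Big(1-\frac{x_j}2\Big)^2+\frac{x_j}8\sum_i\lambda_ix_i\Big]du.$$
Thus $K_{11}\asymp\int f$ and $K_{dd}\asymp\int f\cdot(\varepsilon+x_1x_d)$. On $[0,1]$, $[1,1/\varepsilon]$ and $[1/\varepsilon,\infty)$, the function $f$ has order $1$, $u^{-q/2}$ and $u^{-q/2}(\varepsilon u)^{-(d-q)/2}$ respectively. Hence
$$K_{11}\asymp\int_1^{1/\varepsilon}u^{-q/2}du,\qquad K_{dd}\asymp\varepsilon\int_1^{1/\varepsilon}u^{1-q/2}du,$$
which gives the table. For $q\ge5$, dominated convergence in the expectation of (3) yields
$$K_{11}\to\frac{2q-3}{q(q-2)},\qquad \frac{K_{dd}}\varepsilon\to\frac{2q-7}{(q-2)(q-4)}.\qquad∎$$

## B Proof of Theorem 3

Extend (1) to infinitely many hidden layers, independent of the output layer. Let $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$, with conditional expectation $\mathbb E_t$. Write $\Pi_{\ell,t}=A_t\cdots A_{\ell+1}$, which is almost surely invertible. Let $P_{\mathcal Y}$ and $P^\perp_{\mathcal Y}$ be the projections onto a subspace and onto its orthogonal complement. Set
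$$s_t=\operatorname{tr}B_t^2,\qquad \varrho_t=s_t+\mathbf 1\{s_t>\tfrac18\}\log m,\qquad \Lambda_t=m+\|D_t\|+\|Z_t\|,\qquad N_t=m^{1+t/\sqrt m}.$$
Let $\gamma_t$ be the squared Frobenius norm of the Jacobian of $U_t$ with respect to $Z_1,\dots,Z_t$.

We choose $C_*$ last. Since $r:=r(\Sigma)\le m$, the hypothesis makes $m$ as large as we need. In particular $\sum_tN_t^{-1}\le m^{-1/2}$. We repeatedly use Ville's inequality: a nonnegative supermartingale ever exceeds $x$ times its initial value with probability at most $1/x$.

### B.1 One layer

**Lemma 5.** *Condition on $\mathcal F_t$, and write $A=A_{t+1}$, $s=s_t$ and $\varrho=\varrho_t$.*

*(a) For a subspace $\mathcal Y\subset\mathbb R^m$ of dimension $0\le p<m$ and a matrix $H$ with $m$ rows,*
$$\mathbb E_t\|P^\perp_{A\mathcal Y}AH\|_F^{1/4}\le e^{C\varrho-cp/m}\,\|P^\perp_{\mathcal Y}H\|_F^{1/4}.$$

*(b) For $Y\in\mathbb R^{m\times p}$ of rank $p\le m/4$, put $V(Y)=\det(Y^\top Y)^{-1/(4p)}$. Then*
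$$\mathbb E_tV(AY)\le e^{-cs+C/p+Cp/m}\,V(Y).$$

*(c) $\mathbb E_t(\gamma_{t+1}+m)^{1/8}\le e^{C\varrho}(\gamma_t+m)^{1/8}$.*

*(d) $\mathbb E_ts_{t+1}\le s+1/m$ and $\mathbb E_t\Lambda_{t+1}^{1/2}\le Cm$.*

**Proof.** All expectations are conditional on $\mathcal F_t$. Let $b_1\ge\dots\ge b_d$ be the eigenvalues of $B_t$, and let $S=|U_t^\top g|^2$ for a standard Gaussian $g$. Then $\mathbb ES=1$, $\mathbb E(S-1)^2=2s$ and $\mathbb E(S-1)^4\le60s^2$. By Hölder's inequality,
$$\mathbb E|S-1|\ge c\sqrt s. \tag{5}$$
Jensen's inequality for the convex function $b\mapsto\log(1+ub)/b$, with weights $b_j$, gives
$$\mathbb Ee^{-uS/2}=\prod_j(1+ub_j)^{-1/2}\le(1+us)^{-1/(2s)}\le(1+u)^{-1/2}.$$
Integrating against powers of $u$ shows that $\mathbb ES^{-1/4}\le C$ always, which gives the bound on $\Lambda_{t+1}$ in (d). For $s\le1/8$, it also shows that $\mathbb ES^{-1}\le(1-2s)^{-1}$ and $\mathbb ES^{-2}\le((1-2s)(1-4s))^{-1}$.

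Under the weight $e^{-uS/2}$, the vector $g$ is Gaussian with covariance at most $I$. So for $s\le1/8$ and any unit vector $h$,
$$\mathbb E\frac{\langle g,h\rangle^2}S\le\mathbb E\frac1S\le1+Cs,\qquad \mathbb E\Big(\frac1S-1\Big)^2\le Cs. \tag{6}$$
Finally, if $P$ projects onto a uniformly random $p$-dimensional subspace, then $P_{11}$ is a Beta variable with mean $p/m$ and variance at most $2p/m^2$.

(a) If $s>1/8$, use $\|A\|\le\Lambda_{t+1}^2$. Otherwise, by Jensen's inequality and summation over columns, it suffices to bound $\mathbb E\operatorname{dist}(Ah,A\mathcal Y)^2$ for a unit vector $h\perp\mathcal Y$.

Put $Z=Z_{t+1}$, $\xi=Zh$, $P=P_{Z\mathcal Y}$ and $\zeta=\xi-P\xi$. The squared distance is at most $\frac1m\sum_i\zeta_i^2/S_i$. Since $\xi$ is independent of $P$, the variable $\xi_1-\zeta_1$ is conditionally $N(0,P_{11})$. Hence $\|\zeta_1^2-\xi_1^2\|_{L^2}\le C\sqrt{p/m}$. The rows are exchangeable, and by (6),
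$$\begin{aligned}\mathbb E\frac{\zeta_1^2}{S_1}&=\mathbb E\zeta_1^2+\mathbb E\big[(S_1^{-1}-1)\xi_1^2\big]+\mathbb E\big[(S_1^{-1}-1)(\zeta_1^2-\xi_1^2)\big]\\&\le1-\frac pm+Cs+C\sqrt{\frac{sp}m}\ \le\ 1-\frac p{2m}+Cs.\end{aligned}$$

(b) We may assume $Y^\top Y=I$. Write $ZY=O\Gamma^{1/2}$ with $O^\top O=I$ and $\Gamma$ Wishart, and let $P=OO^\top$. The squared maximal minors of $O$ form a probability distribution on $p$-sets of rows, with inclusion probabilities $P_{ii}$. So Cauchy–Binet and the AM–GM inequality give $\det(O^\top D_{t+1}^2O)\ge\prod_iS_i^{-P_{ii}}$. Two more uses of AM–GM yield
$$V(AY)\le\Big(\frac mp\operatorname{tr}\Gamma^{-1}\Big)^{1/4}\Big(\frac1p\sum_iP_{ii}\sqrt{S_i}\Big)^{1/2}.$$
The first bracket has mean $m/(m-p-1)$.

Put $\beta^2=\mathbb E(\sqrt S-1)^2=2-2\mathbb E\sqrt S$. Cauchy–Schwarz and (5) give $2\beta\ge\mathbb E|S-1|\ge c\sqrt s$. The second bracket has mean
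$$\mathbb E\sqrt S+\frac mp\operatorname{Cov}(P_{11},\sqrt{S_1})\le1-\frac{\beta^2}2+\beta\sqrt{\frac2p}\le1-\frac{\beta^2}4+\frac2p.$$
Hölder's inequality proves (b).

(c) The map $z\mapsto z/|z|$ has derivative of norm at most $1/|z|$. With $\partial$ ranging over the partial derivatives in the earlier layers,
$$\gamma_{t+1}\le\frac1m\sum_i\frac{1+\sum_\partial|(\partial U_t)^\top g_i|^2}{S_i}.$$
This is always at most $\Lambda_{t+1}^4(1+\gamma_t)$, which settles the case $s>1/8$. Otherwise its mean is at most $(1+Cs)(1+\gamma_t)$ by (6). Conclude using $s\ge1/m$ and Jensen's inequality.

(d) The matrix $B_{t+1}$ is an average of $m$ i.i.d. rank-one projections. So $\mathbb Es_{t+1}\le1/m+\sum_j\bar b_j^2$, where
$$\bar b_j=\mathbb E\frac{b_jg_j^2}{\sum_ib_ig_i^2}$$
for a standard Gaussian $g\in\mathbb R^d$. By Dürre et al. (2016, Section 2 and Proposition 2), $\bar b_j$ is nonincreasing and $\bar b_j/b_j$ is nondecreasing in $j$. Thus $b_j-\bar b_j$ sums to zero and changes sign at most once, from positive to negative. As $b_j+\bar b_j$ is nonincreasing, $\sum_j(b_j^2-\bar b_j^2)\ge0$. ∎

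### B.2 Growth over many layers

**Lemma 6.** *With probability at least $1-C\log m/\sqrt m$, for all $t\ge0$ and all integers $\sqrt m\le p\le r/8$,*
$$\sum_{u<t}\varrho_u\le C\log N_t,\qquad \sigma_p(U_t)\ge m^{-C}e^{-Ctp/m}, \tag{7}$$
*where $\sigma_p$ is the $p$-th largest singular value.*

**Proof.** Let $V_t$ be $V$ evaluated on the first $2p$ columns of $U_t$. Since $\|U_t\|\le1$, we have $V_t\ge1$ and $\sigma_p(U_t)\ge V_t^{-4}$. From $1\le2p\lambda_1+d\lambda_{2p}$ and $\lambda_1=1/r$, we get $\lambda_{2p}\ge1/(2d)$, so $V_0\le m$.

By Lemma 5(b), $V_t\exp(c\sum_{u<t}s_u-Ctp/m)$ is a supermartingale. With probability at least $1-1/m$, it stays below $m^3$ for all $t$ and $p$. This proves the second bound. Taking $p=\lceil\sqrt m\rceil$, it also gives
$$\sum_{u<t}s_u\le C(\log m+t/\sqrt m).$$

Let $t_1=\lceil\sqrt m\log m\rceil$. By Lemma 5(d), $s_t+(t_1-t)/m$ is a nonnegative supermartingale up to time $t_1$. Since $s_0\le1/r$, we have $s_t\le1/8$ for all $t\le t_1$, except with probability $8(1/r+t_1/m)$. The first bound follows for $t\le t_1$ from $\varrho_u=s_u$, and for $t>t_1$ from $\varrho_u\le9s_u\log m$. ∎

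We work on the event (7) from now on. Let $\mathcal Y$ and $H$ be $\mathcal F_\ell$-measurable, with $\dim\mathcal Y=p$, and put
$$X_t=\|P^\perp_{\Pi_{\ell,t}\mathcal Y}\,\Pi_{\ell,t}H\|_F.$$
By Lemma 5(a), $X_t^{1/4}\exp\big(-\sum_{u=\ell}^{t-1}(C\varrho_u-cp/m)\big)$ is a supermartingale. So, outside an exceptional event of probability at most $N_\ell^{-4}$, we have $X_t\le N_t^{C_0}e^{-c_0p(t-\ell)/m}X_\ell$ for all $t\ge\ell$. Here $c_0$ and $C_0$ are fixed absolute constants. With $p_*=\lceil c_0^{-1}\sqrt m\log m\rceil$, this gives
$$X_t\le N_t^{C_0}(N_\ell/N_t)^j\,X_\ell\qquad\text{for all }t\ge\ell,\text{ whenever }p\ge jp_*. \tag{8}$$

Take $C_0$ to be a sufficiently large integer. The same argument with Lemma 5(c), and Markov's inequality with Lemma 5(d), give
$$\gamma_t\le N_t^{C_0},\qquad \Lambda_{t+1}\le N_t^{C_0}\qquad\text{for all }t, \tag{9}$$
except with probability $C/m$.

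Below we discard at most $m^2$ exceptional events of probability at most $N_\ell^{-4}$ for each starting time $\ell$. Their total probability is at most $1/m$. Fix $a=3C_0+1$.

### B.3 Regression coefficients stay bounded

**Lemma 7.** *Let $\mathcal Y^-\subset\mathcal Y$ be $\mathcal F_\ell$-measurable subspaces of dimensions $p$ and $p+1$, where $ap_*\le p\le m/8$. Let $h\perp\mathcal Y$ be an $\mathcal F_\ell$-measurable unit vector. On (7) and (9), and outside $2(p+1)$ exceptional events, the following holds. If*
$$\|P^\perp_{\mathcal Y^-}U_\ell\|_F\le N_\ell^{-a},$$
*then for every $t\ge\ell$, the vector $y\in\mathcal Y$ minimizing $|\Pi_{\ell,t}(h-y)|$ satisfies $|y|\le N_\ell^{a+9}$.*

**Proof.** *A potential.* For a positive definite $2\times2$ matrix $Q$, let $\phi(Q)=\mathbb E|\eta_1/\eta_2|^{1/2}$ with $\eta\sim N(0,Q^{-1})$. The ratio $\eta_1/\eta_2$ has the Cauchy density
$$x\mapsto\frac{\sqrt{\det Q}}{\pi(Q_{11}x^2+2Q_{12}x+Q_{22})}.$$
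So $\phi$ is finite. It has three further properties.

1. We have $|Q_{12}/Q_{11}|\le4\phi(Q)^2$, because the median of the ratio is $-Q_{12}/Q_{11}$.
2. If $e^{-\delta}Q\preceq Q'\preceq e^\delta Q$, then $\phi(Q')\le e^{2\delta}\phi(Q)$, by comparing densities.
3. If the law of $\Theta\succ0$ is invariant under orthogonal conjugation, then $\mathbb E\phi(Q^{1/2}\Theta Q^{1/2})=\phi(Q)$. Indeed, we can sample $\eta=Q^{-1/2}\Theta^{-1/2}\zeta$ with $\zeta$ standard Gaussian, and the direction of $\Theta^{-1/2}\zeta$ is uniform.

*Reduction to a plane.* Let $y_0,\dots,y_p$ be an orthonormal basis of $\mathcal Y$ with $y_0\perp\mathcal Y^-$. Put $\epsilon=N_\ell^{-a}$. Let $b$ be the unit vector along one of the $p+1$ vectors
$$y_0,\quad y_0+\epsilon y_1,\quad\dots,\quad y_0+\epsilon y_p.$$
It suffices to prove $|\langle y,b\rangle|\le CN_\ell^8$ for each choice. Every coordinate of $y$ is then at most $CN_\ell^{a+8}$, and $C\sqrt{p+1}\le N_\ell$.

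Set $\mathcal H_t=\Pi_{\ell,t}(\mathcal Y\cap b^\perp)$. Under the hypothesis, $|U_\ell^\top b|\le2\epsilon$, so $\|P^\perp_{\mathcal H_\ell}U_\ell\|_F\le3\epsilon$. Applying (8) with $H=U_\ell$ and $j=a$, and then (9), we obtain
$$\Lambda_{t+1}^2\,\|P^\perp_{\mathcal H_t}U_t\|_F\le3/N_t\qquad(t\ge\ell). \tag{10}$$
Let $Y_t=P^\perp_{\mathcal H_t}\Pi_{\ell,t}[\,b\ \ h\,]$ and $Q_t=Y_t^\top Y_t$, so that $Q_\ell=I_2$. Minimizing first over $\mathcal Y\cap b^\perp$ shows that $\langle y,b\rangle=(Q_t)_{12}/(Q_t)_{11}$.

*The martingale.* For $x\in\mathbb R^2$,
$$x^\top Q_{t+1}x=\frac1m\min_{z\in\mathcal H_t}|D_{t+1}Z_{t+1}(Y_tx-z)|^2. \tag{11}$$
Define $\widetilde Q_{t+1}$ by the same formula, with $S_i$ replaced by $\widetilde S_i=|U_t^\top P_{\mathcal H_t}g_i|^2$. If $P_{\mathcal H_t}U_t=0$, use $\widetilde S_i=1$.

Given $\mathcal F_t$, the matrix $\xi=Z_{t+1}Y_tQ_t^{-1/2}$ is standard Gaussian and independent of $Z_{t+1}P_{\mathcal H_t}$. Hence
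$$\widetilde Q_{t+1}=Q_t^{1/2}\,\xi^\top\Gamma\xi\,Q_t^{1/2},$$
where $\Gamma\succeq0$ has rank $m-p$ and is independent of $\xi$. By property 3,
$$\mathcal M_t=\prod_{u=\ell}^{t-1}\frac{\phi(\widetilde Q_{u+1})}{\phi(Q_u)}$$
is a nonnegative martingale, whether or not (10) holds. Outside one exceptional event, it never exceeds $N_\ell^4$.

By (10), $|(\widetilde S_i/S_i)^{1/2}-1|\le3/N_t$ for every $i$. Formula (11) and property 2 then give $\phi(Q_{t+1})\le e^{C/N_t}\phi(\widetilde Q_{t+1})$. These errors are summable, so
$$\phi(Q_t)\le C\mathcal M_t\le CN_\ell^4\qquad\text{for all }t\ge\ell.$$
Property 1 finishes the proof. ∎

### B.4 A direction of small curvature

Put $t_0=\lceil2\sqrt m\rceil$ and $p_1=3ap_*$, so that $m^3\le N_{t_0}\le m^4$. Apply (8) from time $0$, with $H=U_0$ and any fixed subspace of dimension $p_1$. For $t\ge t_0$, this gives
$$\min_{\dim\mathcal Y=p_1}\|P^\perp_{\mathcal Y}U_t\|_F\le N_t^{C_0}(m/N_t)^{3a}\le N_t^{C_0-2a}. \tag{12}$$
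The minimum is attained by the leading left singular subspace of $U_t$.

**Step 1: the later layers have bounded gain.** We claim that
$$\|\Pi_{\ell,t}\|\le N_\ell^C\qquad\text{for all }t\ge\ell\ge0. \tag{13}$$

First let $\ell\ge t_0$. Let $\mathcal Y^-\subset\mathcal Y$ be the leading left singular subspaces of $U_\ell$ of dimensions $p_1$ and $p_1+1$. By (7), each $y\in\mathcal Y$ equals $U_\ell x$ with $|x|\le N_\ell^C|y|$. Therefore $|\Pi_{\ell,t}y|=|U_tx|\le N_\ell^C|y|$.

Now let $h$ range over an orthonormal basis of $\mathcal Y^\perp$. Lemma 7 applies by (12). With $y$ its minimizer, (8) gives
$$|\Pi_{\ell,t}h|\le|\Pi_{\ell,t}y|+N_t^{C_0}(N_\ell/N_t)^a\le N_\ell^C.$$
This proves (13) for $\ell\ge t_0$. For $\ell\le t\le t_0$, use (8) with $p=0$ and $H=I$. The remaining case follows by splitting the product at $t_0$.

**Step 2: a rapidly decaying direction near $e_d$.** Let $q=Jp_*$, where the integer $J\ge3a$ is fixed in Step 3. We take $C_*$ large enough that $q+1\le r/8$. Constants written $C_J$ may depend on $J$, while constants written $C$ do not.

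Let $\mathcal Y^-_{t_0}\subset\mathcal Y_{t_0}$ be the leading left singular subspaces of $U_{t_0}$ of dimensions $q$ and $q+1$. For $\ell\ge t_0$, let $\mathcal Y_\ell^-\subset\mathcal Y_\ell$ be their images under $\Pi_{t_0,\ell}$. By (8) and (12),
$$\|P^\perp_{\mathcal Y_\ell^-}U_\ell\|_F\le N_\ell^{C_0}(N_{t_0}/N_\ell)^{3a}N_{t_0}^{C_0-2a}\le N_\ell^{2C_0-2a}\le N_\ell^{-a}.$$
So Lemma 7 applies to this pair at every $\ell\ge t_0$.

Write $P^\perp_{\mathcal Y_\ell}U_\ell e_d=\delta_\ell h_\ell$, with $\delta_\ell\ge0$ and a unit vector $h_\ell\perp\mathcal Y_\ell$. Two more uses of (8) give
$$|U_te_d|\le N_t^{C_0}\sqrt{\lambda_d}\quad(t\ge0),\qquad \delta_\ell\le m^{C_J}N_\ell^{C_0-J}\sqrt{\lambda_d}\quad(\ell\ge t_0).$$

Let $T=L-1$. If $T<t_0$, set $v=0$. Otherwise let $v$ minimize $|U_T(e_d-v)|$ over the span of the leading $q+1$ right singular vectors of $U_{t_0}$. Put $w=e_d-v$.

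For $t_0\le\ell\le T$, the matrix $U_\ell$ maps that span onto $\mathcal Y_\ell$. Hence $U_\ell w=\delta_\ell(h_\ell-y)$, where $y$ is the minimizer in Lemma 7 at time $T$. It follows that $|U_\ell w|\le2N_\ell^{a+9}\delta_\ell$.

At $\ell=t_0$, this bound and (7) give
$$|v|\le\frac{|U_{t_0}w|+|U_{t_0}e_d|}{\sigma_{q+1}(U_{t_0})}\le m^{C_J}\sqrt{\lambda_d}. \tag{14}$$
For $\ell<t_0$, we use $|U_\ell w|\le|U_\ell e_d|+|v|$. In all cases,
$$|U_\ell w|\le m^{C_J}N_\ell^{C-J}\sqrt{\lambda_d}\qquad(0\le\ell\le T). \tag{15}$$

**Step 3: its gradient is small.** Hold $w$ fixed. Let a dot denote the derivative in any unit direction $(\dot Z_1,\dots,\dot Z_T)$. The product rule gives
$$\dot U_Tw=\sum_{\ell=0}^{T-1}\Pi_{\ell+1,T}\,\dot A_{\ell+1}\,U_\ell w,\qquad \dot A=\frac{D\dot Z+\dot DZ}{\sqrt m}.$$
From (1), $\|\dot D_{\ell+1}\|\le\Lambda_{\ell+1}^2(1+\Lambda_{\ell+1}\sqrt{\gamma_\ell})$. So $\|\dot A_{\ell+1}\|\le N_\ell^C$ by (9).

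By (13) and (15), the $\ell$-th summand has norm at most $m^{C_J}N_\ell^{C-J}\sqrt{\lambda_d}$, with $C$ independent of $J$. Fix $J\ge C+1$. The series then converges, and for an absolute constant $C'$,
$$|\dot U_Tw|+|U_Tw|\le m^{C'}\sqrt{\lambda_d},$$
uniformly in $T$ and in the direction.

Let $g$ be the first row of $W^L/\tau_L$. With probability at least $1-1/m$, we have $|g|^2\le m^2$. Since $\tau_L\le\tau_\ell$,
$$(e_1\otimes w)^\top\widehat G_O\,(e_1\otimes w)=|\nabla_\theta(e_1^\top Mw)|^2\le m(1+|g|^2)\,m^{2C'}\lambda_d\le m^{2C'+4}\lambda_d.$$

If $|v|\le1/2$, then $|w|\ge1/2$. As $\lambda_{\max}(\widehat G_O)\ge1$, we obtain $\kappa(\widehat G_O)\ge m^{-C_*}/\lambda_d$. If $|v|>1/2$, then (14) gives $1/\lambda_d\le m^{C_*}$, and the same inequality is trivial.

Finally, $1/\lambda_d\ge\kappa(\Sigma)$, and the discarded events have total probability at most $C\log m/\sqrt m$. ∎

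## C Proof of Proposition 4

Condition on $B=B_t$ and work in its eigenbasis, with eigenvalues $b_j$. In law, $B_{t+1}=\frac1m\sum_iB^{1/2}g_ig_i^\top B^{1/2}/S_i$, where the $g_i\in\mathbb R^d$ are standard Gaussian and $S_i=g_i^\top Bg_i$. The function $\omega(S)=4/(1+S)^2$ is at most $\min(4,1/S)$. Hence
$$B_{t+1}\succeq B^{1/2}\Theta B^{1/2},\qquad \Theta=\frac1m\sum_i\omega(S_i)g_ig_i^\top.$$

*The mean.* We have
$$\omega(S)-2+S=\frac{(S-1)^2(S+2)}{(1+S)^2}\ge\frac{(S-1)^2}{1+S}.$$
So Cauchy–Schwarz and (5) give $\mathbb E\omega(S)\ge1+c\operatorname{tr}B^2\ge1+c/d$.

The matrix $\bar\Theta=\mathbb E\Theta$ is diagonal. Size-biasing $g_j^2$ shows that $\bar\Theta_{jj}=\mathbb E\omega(S+b_j\chi^2_2)$, with an independent $\chi_2^2$. By convexity, this is at least $\omega(3)=1/4$. Since $|\omega'|\le8$, it is also at least $\mathbb E\omega(S)-16b_j$. Thus
$$\bar\Theta_{jj}^{-1}\le1-c/d+64b_j.$$

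*The fluctuations.* We use two standard facts for $m\ge Cd$. First, the sample second-moment matrix of $m$ independent uniformly sub-Gaussian vectors in $\mathbb R^d$ deviates from its mean by $O(\sqrt{d/m})$ in operator norm, in $L^4$ (Vershynin, 2010, Theorem 5.39 and Remark 5.40). Second, for the Wishart matrix $\Theta_0=\frac1m\sum_ig_ig_i^\top$, the norm $\|\Theta_0^{-1}\|$ is bounded in $L^8$ by an absolute constant.

Let $\Theta_1=\frac1m\sum_i\omega(S_i)^{-1}g_ig_i^\top$. Its mean has bounded norm, and each entry fluctuates by $O(m^{-1/2})$ in $L^4$. As $m\ge d^2$, the norm $\|\Theta_1\|$ is bounded in $L^4$. The matrix Cauchy–Schwarz inequality $\Theta\succeq\Theta_0\Theta_1^{-1}\Theta_0$ now shows that $\|\Theta^{-1}\|$ is bounded in $L^2$.

With $E=\Theta-\bar\Theta$,
$$\mathbb E\Theta^{-1}=\bar\Theta^{-1}+\bar\Theta^{-1}\,\mathbb E[E\Theta^{-1}E]\,\bar\Theta^{-1}\preceq\bar\Theta^{-1}+\frac{Cd}mI.$$
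For $m\ge Cd^2$ with $C$ large, we conclude that
$$\mathbb E_t\operatorname{tr}B_{t+1}^{-1}\le\sum_j\frac{\mathbb E(\Theta^{-1})_{jj}}{b_j}\le\Big(1-\frac cd\Big)\operatorname{tr}B_t^{-1}+64d.$$

Since $\operatorname{tr}B_0^{-1}\le d^2\kappa(\Sigma)$, iteration gives $\mathbb E\kappa(B_{L-1})\le\mathbb E\operatorname{tr}B_{L-1}^{-1}=O(d^2)$. By (2), $\kappa(\widehat G_O)\to\kappa(B_{L-1})$ almost surely as $\tau_L\to0$. Markov's inequality completes the proof. ∎
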